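\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathfrak{d}}
\newcommand{\iu}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{SGD Learns Low-Dimensional Representations from Linearly Many\\ Samples, for Any Target and Any Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mousavi-Hosseini et al.\ proved that $T$ steps of online stochastic gradient descent (SGD) bring the first layer of a two-layer neural network within normalized distance $O(\sqrt{d/T})$ of the subspace of a multiple-index teacher. Their theorem needs isotropic Gaussian inputs in $\R^d$, a frozen second layer, and a weight decay above a constant threshold. For smooth activations we remove these three conditions, and the multiple-index assumption itself, by training the biases with a step size of their own. No noise is injected. For every sub-Gaussian input law, bounded target, weight decay $\lambda>0$ and subspace $S$, the normalized distance of the last iterate to $S$ is, with high probability,
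\[
\widetilde O\big(\lambda^{-1}\sqrt{d/T}+\lambda^{-2}\kappa(S)+\lambda^{-6}T^{-1/8}\big),
\]
where $\kappa(S)$ is a Stein discrepancy of the data. The bound is independent of the width, and holds at any fixed depth with all layers trained. We have $\kappa(S)=0$ for the subspace of a Gaussian multiple-index teacher. For an \emph{arbitrary} target we construct a $k$-dimensional subspace with $\kappa(S)=O(k^{-1/2})$ for isotropic Gaussian inputs and $O(k^{-1/3})$ for any covariance bounded by the identity; both bounds extend to inputs within bounded $\chi^2$-divergence of these. Thus $O(d/(\lambda\varepsilon)^2)$ samples, plus a term with no polynomial dependence on $d$, make the first layer $\varepsilon$-close to a subspace that is determined by the data law and whose dimension does not depend on $d$.
\end{abstract}

\section{Introduction}

Trained neural networks (NNs) often use only a few directions of a high-dimensional input. A standard model for this effect is the multiple-index teacher, in which the label depends on $x\sim\mathcal N(0,I_d)$ through its projection onto a subspace $S$. Mousavi-Hosseini, Park, Girotti, Mitliagkas and Erdogdu \cite[Theorem 3]{MPGME} showed that online SGD with weight decay finds this structure. If $W^T\in\R^{m\times d}$ is the first layer of a two-layer student after $T$ steps and $W^T_\perp$ is its part orthogonal to $S$, then with probability $1-\delta$,
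\begin{equation}\label{eq:old}
\frac{\norm{W^T_\perp}_F}{\sqrt m}\lesssim\frac1{\lambda-\zeta}\sqrt{\frac{d+\log(1/\delta)}{T}}\qquad\text{provided that }\lambda>\zeta .
\end{equation}
Here $\lambda$ is the weight decay in the mean-field scaling, and $\zeta=1+\E|y|$ for smooth activations. The bound is linear in $d$ in terms of samples and does not involve the width. Those authors left small weight decay, joint training of the layers, and non-Gaussian inputs as open problems.

Tsikouras, Pantis, Mitliagkas and Tzamos \cite{TPMT} later showed that, when the biases are trainable, sufficiently accurate second-order stationary points have small $W_\perp$ for every $\lambda>0$ and at any depth. Their algorithmic guarantee is for gradient descent on the population risk with injected perturbations, and it does not give a rate like \eqref{eq:old} for SGD. Both results also assume that the target is exactly low-dimensional. If the label depends on every direction, however weakly, then $S=\R^d$ and both statements are empty.

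In this paper we prove a version of \eqref{eq:old} that needs neither a threshold on $\lambda$ nor a low-dimensional teacher. Our contributions are the following.
\begin{itemize}[itemsep=1pt,leftmargin=15pt]
\item Theorem~\ref{thm:main} bounds the distance of the last SGD iterate to any subspace, for every $\lambda>0$. Its only term that involves $d$ is $\lambda^{-1}\sqrt{d/T}$, which is sharp, and no term involves the width. The network may be deep, all layers may be trained at once, and the inputs need only be sub-Gaussian.
\item Proposition~\ref{prop:subspace} assigns a principal subspace of each dimension $k$ to an arbitrary bounded target, for Gaussian inputs with any covariance $\Sigma\preceq I_d$ and for a class of non-Gaussian inputs. SGD therefore approaches a subspace whose dimension is independent of $d$ and $m$, and which is the same for all widths, activations and initializations (Corollary~\ref{cor:samples}).
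\item The main tool is Proposition~\ref{prop:noise}. It says that along the trajectory the stochastic gradient has, on average, almost no component in the directions of negative curvature of the biases. We assume no lower bound on the gradient noise, and we do not need the iterates to be second-order stationary.
\end{itemize}
Section~\ref{sec:setup} describes the model and examines the population gradient. Section~\ref{sec:sgd} states the main theorem, Section~\ref{sec:apps} draws consequences, and Section~\ref{sec:conclusion} lists what is not covered. All proofs are in the appendices.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm on $\R^d$. Norms over neurons are normalized. For $v\in\mathbb C^m$ we set $\norm v_p=(\frac1m\sum_i|v_i|^p)^{1/p}$, so that $\norm v_1\le\norm v_2\le\norm v_\infty$, and we abbreviate $\norm v=\norm v_2$. The induced matrix norms are $\norm{\cdot}_{p\to r}$; in particular $\norm\cdot_{2\to2}$ is the usual operator norm. For $V,W\in\R^{m\times d}$ we set $\ip VW=\tr(V^\top W)/m$ and $\norm W=\norm W_F/\sqrt m$, and $w_i$ is the $i$th row of $W$. The positive constants $c,C$, and those hidden in $\lesssim$, depend only on the loss and on the number $B\ge1$ in the assumptions below.

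\subsection{Related work}

\textbf{Convergence to the teacher subspace.} The closest works are \cite{MPGME,TPMT}, and we take one idea from each. The decomposition of the gradient by Stein's lemma is from \cite{MPGME}. The observation that the matrix in this decomposition is the Hessian in the biases is from \cite{TPMT}. Shrinkage of irrelevant input weights by SGD is also studied in \cite{BPP}, and \cite{TPIHM} proves alignment without weight decay for ReLU networks with a linear teacher and small initialization.

\textbf{Low-rank bias of weight decay.} Galanti et al.\ \cite{GSGP} bound the approximate rank on arbitrary data by the batch size divided by the product of step size and weight decay, up to a logarithm. In our regime that product is $O(1/d)$, so their bound is of order at least $d$. Chen, Yi and Yang \cite{CYY} obtain approximate rank two for two-layer ReLU networks, assuming that every mini-batch gradient is small.

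\textbf{Subspaces attached to a general target.} Diakonikolas, Kane, Kontonis, Tzamos and Zarifis \cite{DKKTZ1,DKKTZ2} reduce the dimension in agnostic learning by computing the top eigenspace of an influence matrix of bounded trace. Our matrix \eqref{eq:M} is a reweighted version of theirs, and the trace argument is theirs. Here the matrix is never computed, and the point is that SGD moves to its top eigenspace unaided.

\textbf{SGD and negative curvature.} Results on the avoidance of unstable points typically assume noise in the unstable directions \cite{Pemantle,DKLH} or inject it \cite{JGNKJ}. Like \cite{Pemantle}, we track a function of the unstable component that drifts upward. Quantitative results such as \cite{JGNKJ} depend on a Lipschitz constant of the Hessian, which in the normalized norm can be of order $\sqrt m$. We avoid it with a potential of $\ell^1$ type. Separate step sizes for two groups of parameters are classical in stochastic approximation \cite{Borkar}; see \cite{MB,GM} for their use in NNs.

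\section{Preliminaries: Networks, Data and the Principal Subspace}\label{sec:setup}

We consider the network
\[
\hat y(x;\theta)=F\big(\sigma(Wx+b)\big),\qquad\theta=(W,b,F),
\]
where $W\in\R^{m\times d}$, $b\in\R^m$, the activation $\sigma$ acts coordinatewise, and the \emph{head} $F:[-1,1]^m\to\R$ represents all later layers. For a weight decay $\lambda\in(0,B]$, the population risk and its regularized version are
\[
R(\theta)=\E\,\ell(\hat y(x;\theta),y),\qquad\mathcal R_\lambda(\theta)=R(\theta)+\tfrac\lambda2\norm W^2 .
\]

\begin{assumption}[Data]\label{as:data}
The samples $(x_t,y_t)_{t\ge0}$ are independent copies of $(x,y)$, where $|y|\le B$ and $\E\exp(\ip vx^2/B)\le2$ for all unit vectors $v$.
\end{assumption}

\begin{assumption}[Activation and loss]\label{as:smooth}
The activation is $C^4$, with $|\sigma|\le1$ and $|\sigma^{(j)}|\le B$ for $1\le j\le4$. The loss is $\ell(s,y)=\ell_0(s)+y\,\ell_1(s)$ with $\ell_0,\ell_1\in C^4(\R)$.
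\end{assumption}

A term that depends only on $y$ does not affect training. The assumption therefore covers the squared loss, and every $C^4$ loss on binary labels, convex or not. Sigmoid and $\tanh$ are admissible activations. We measure heads in the mean-field scaling,
\[
\norm F_{(n)}=\max_{0\le j\le n}\ \max_{i_1,\dots,i_j}\ m^j\sup|\partial_{i_1}\cdots\partial_{i_j}F| .
\]

\begin{assumption}[Initialization and later layers]\label{as:head}
The initialization $\theta^0$ is fixed, with $\norm{W^0}\le B$. The head $F_t$ at step $t$ is a function of the first $t$ samples, and
\[
\norm{F_t}_{(4)}\le B,\qquad\norm{F_{t+1}-F_t}_{(2)}\le B\eta_t,
\]
where $\eta_t$ is the step size of the first layer.
\end{assumption}

Random initializations are handled by conditioning. Throughout, $\theta$ ranges over parameters with $\norm F_{(4)}\le B$. The two-layer network of \cite{MPGME} has the frozen head $F(o)=\frac1m\sum_ia_io_i$ with $|a_i|\le1$.

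Deep networks are covered as well. Let each later unit compute $\sigma(\frac1n\sum_{l}A_lo_l+A_0)$ from the $n$ units of the preceding layer, let the output be a weighted average of the last layer, and keep all these parameters in $[-1,1]$. By the chain rule and induction on the depth, $\norm F_{(4)}$ is bounded, and $F$ is Lipschitz from the maximum norm of the parameters to $\norm\cdot_{(2)}$. Both constants depend on the depth and on $\sigma$, but not on the widths. The loss has derivative $O(1/(nn'))$ in a weight between layers of sizes $n$ and $n'$, and $O(1/n')$ in a bias of the latter. So projected SGD on these parameters, with the mean-field step sizes $nn'\eta_t$ and $n'\eta_t$, satisfies Assumption~\ref{as:head}.

We now need a replacement for the span of the teacher. For a subspace $S\subseteq\R^d$, let $P$ be the orthogonal projection onto $S^\perp$, and put $W_\perp=WP$ and $W_\parallel=W-W_\perp$. The following quantity is a Stein discrepancy in the sense of \cite{GorhamMackey}. It measures how far $Px$ is from Gaussian noise unrelated to the rest of the data.

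\begin{definition}\label{def:kappa}
Let $\mathcal T$ be the set of functions $\varphi(x,y)=\varphi_0(x)+y\varphi_1(x)$ with $\varphi_\alpha\in C^1$, $|\varphi_\alpha|\le1$ and $|\nabla\varphi_\alpha|\le1$ for $\alpha=0,1$. Set
\[
\kappa(S)=\min_{0\preceq\Gamma\preceq P}\ \sup_{\varphi\in\mathcal T}\ \big|P\,\E[\varphi\,x]-\Gamma\,\E[\nabla_x\varphi]\big| .
\]
\end{definition}

Let $\gamma=\mathcal N(0,I_d)$. For $p\in L^2(\gamma)$, let $p^{[n]}$ be the degree-$n$ part of its Hermite expansion, and define
\begin{equation}\label{eq:M}
M[p]=\sum_{n\ge1}\frac1n\,\E_\gamma\big[\nabla p^{[n]}(\nabla p^{[n]})^\top\big].
\end{equation}
The weights $1/n$ give $\tr M[p]=\operatorname{Var}_\gamma(p)$, so $p$ need not be smooth.

\begin{proposition}[Principal subspaces]\label{prop:subspace}
Let Assumption~\ref{as:data} hold and let $0\le k\le d$.
\begin{enumerate}[itemsep=1pt,leftmargin=15pt]
\item \textbf{Multiple-index teachers.} If $Px$ is a centered Gaussian vector with covariance at most $I_d$, independent of $((I_d-P)x,y)$, then $\kappa(S)=0$.
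\item \textbf{Arbitrary targets.} Suppose that $x$ has a density $\rho$ with respect to $\gamma$, with $\norm\rho_{L^2(\gamma)}\le B$. Let $\bar y(x)=\E[y\mid x]$ and $M=M[\rho]+M[\rho\bar y]$, with eigenvalues $\mu_1\ge\dots\ge\mu_d\ge\mu_{d+1}=0$. The span $S_k$ of $k$ leading eigenvectors of $M$ satisfies
\[
\kappa(S_k)\le2\sqrt{\mu_{k+1}}\lesssim(k+1)^{-1/2}.
\]
\item \textbf{Arbitrary covariance.} If $x=\Sigma^{1/2}z$, where $0\preceq\Sigma\preceq I_d$ and $z$ has a density as in part 2, then there is a $k$-dimensional subspace $S_k$ with $\kappa(S_k)\lesssim(k+1)^{-1/3}$.
\end{enumerate}
\end{proposition}

We call $S_k$ the \emph{principal subspace of order $k$}. Part 1 contains the data model of \cite{MPGME} with bounded labels, and it allows any sub-Gaussian law inside $S$. Part 2 applies to standard Gaussian inputs, for which $M=M[\bar y]$. It also applies to any mixture of Gaussians with identity covariance and means of norm at most $r$, for which $\norm\rho^2_{L^2(\gamma)}\le e^{r^2}$.

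\subsection{Warm-Up: The Population Gradient}

Let $q=m\nabla_b\,\ell(\hat y(x;\theta),y)\in\R^m$ be the rescaled stochastic gradient in the biases. Its entries are bounded by a constant, and the rescaled stochastic gradient in $W$ is $qx^\top$. Define
\[
g=\E q=m\nabla_bR,\qquad J=\E[qx^\top]=m\nabla_WR,\qquad H=m\nabla_b^2R .
\]
Let $\Pi$ be the spectral projection of $H$ onto its eigenvalues below $-\lambda/2$, and set
\[
\nu(\theta)=\big(\E\norm{\Pi q}^2\big)^{1/2}.
\]

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:data} and~\ref{as:smooth}, for every $\theta$ and every subspace $S$,
\[
\ip{W_\perp}{J}\ge-\tfrac\lambda2\norm{W_\perp}^2-C\norm{W_\perp}\big(\nu(\theta)+\kappa(S)(1+\norm W)\big).
\]
\end{lemma}

Weight decay adds $\lambda\norm{W_\perp}^2$ to the left side. So the population gradient contracts $W_\perp$, up to an error determined by $\kappa(S)$ and $\nu$. A large weight decay makes $\Pi=0$, and so does second-order stationarity; these are the routes of \cite{MPGME} and \cite{TPMT}. The lemma asks for less. Negative curvature is harmless if the stochastic gradient has no component along it, because $\Pi J=\E[(\Pi q)x^\top]$.

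\section{Convergence of Stochastic Gradient Descent}\label{sec:sgd}

Each step uses one fresh sample. With $q^t$ the value of $q$ at $\theta^t=(W^t,b^t,F_t)$ and $(x_t,y_t)$, the update is
\begin{equation}\label{eq:sgd}
W^{t+1}=(1-\eta_t\lambda)W^t-\eta_t\,q^tx_t^\top,\qquad b^{t+1}=b^t-\beta q^t,\qquad\eta_t=\frac6{\lambda(t+t_0)} .
\end{equation}
The update of $W$ is that of \cite{MPGME} with a decaying step size. Their step size and penalty correspond to $m\eta_t$ and $\lambda/m$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:data}--\ref{as:head} hold. Fix $\lambda\in(0,B]$, $T\ge1$, $\delta\in(0,1)$ and a subspace $S$, and put $L=\log(3T/\delta)$.
\begin{enumerate}[itemsep=1pt,leftmargin=15pt]
\item \textbf{Default step sizes.} If $t_0=12+(d+L)/\lambda^2$ and $\beta=T^{-1/2}$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac{\norm{W^T_\perp}_F}{\sqrt m}\lesssim\frac1\lambda\sqrt{\frac{d+L}T}+\frac{\kappa(S)}{\lambda^2}+\frac{\sqrt L}{\lambda^6\,T^{1/8}} .
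\end{equation}
\item \textbf{General step sizes.} If $t_0\ge12+(d+L)/\lambda^2$ and $\beta\in(0,1]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
\frac{\norm{W^T_\perp}_F}{\sqrt m}\lesssim\frac{t_0}{T+t_0}+\frac1\lambda\sqrt{\frac{d+L}T}+\frac{\kappa(S)}{\lambda^2}+\frac1{\lambda^6}\Big(\beta^{1/2}+\frac L{T\beta^{3/2}}\Big)^{1/2}.
\end{equation}
\end{enumerate}
If $H(\theta^t)\succeq-\frac\lambda2I_m$ almost surely for all $t$, then the last term of each bound can be deleted, and $\beta=0$ is allowed.
\end{theorem}

\noindent\textbf{Remark.} In the smooth setting of \cite{MPGME} we have $\kappa(S)=0$ and $H\succeq-\zeta I_m$. For $\lambda\ge2\zeta$, the last sentence of the theorem thus returns \eqref{eq:old}, with $L$ in place of $\log(1/\delta)$. For all smaller $\lambda$, the rate $\sqrt{d/T}$ persists, and the price of crossing the threshold is an additive term that involves neither $d$ nor $m$.

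\medskip
By Lemma~\ref{lem:drift}, the theorem reduces to the following estimate.

\begin{proposition}\label{prop:noise}
In the setting of part 2 of Theorem~\ref{thm:main}, with probability at least $1-2\delta/3$,
\[
\max_{t\le T}\norm{W^t}\lesssim\frac1\lambda\qquad\text{and}\qquad\frac1T\sum_{t<T}\nu(\theta^t)^2\lesssim\frac1{\lambda^{10}}\Big(\beta^{1/2}+\frac L{T\beta^{3/2}}\Big).
\]
\end{proposition}

The proof, in Appendix~\ref{app:sgd}, builds a bounded potential from the risk and a smoothed $\ell^1$ norm of the unstable part of $g$. A bias step raises the potential by about $\beta^{3/2}\nu^2$ in expectation, with an error of order $\beta^2$. A step in $W$ can have length $\eta_t\sqrt d$, but it costs only $\eta_t+\eta_t^2d$, because a fresh input has a component of order one along any given direction. These costs sum to $O(L/\lambda)$, and so $\nu$ cannot be large often.

The next result shows that the first term of \eqref{eq:main} is sharp, and that the biases must be trained. Part 2 is a version for SGD of an observation about minimizers in \cite{TPMT}.

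\begin{proposition}\label{prop:examples}
For every $m\ge1$ and $d\ge2$ there are two-layer networks and data laws that satisfy Assumptions~\ref{as:data}--\ref{as:head} with an absolute $B$, have $x\sim\gamma$ and $\kappa(\{0\})=0$, and behave as follows for $t_0\ge12$.
\begin{enumerate}[itemsep=1pt,leftmargin=15pt]
\item In the first example, $\E\norm{W^T}^2\gtrsim d/(\lambda^2T)$ whenever $\beta=T^{-1/2}$ and $T\ge t_0$.
\item In the second, if $\beta=0$, $\lambda\le1/2$ and $t_0\ge Cd/\lambda^2$, then $\mathbb P(\norm{W^T}\ge1/6)\ge1/2$ for every $T$.
\end{enumerate}
\end{proposition}

\section{Implications of Low-Dimensionality}\label{sec:apps}

\subsection{Sample Complexity and Rank}

Combining \eqref{eq:main} with Proposition~\ref{prop:subspace} gives the following.

\begin{corollary}\label{cor:samples}
In the setting of part 1 of Theorem~\ref{thm:main}, let $\varepsilon\in(0,1)$ and suppose that
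\[
T\ge C\Big(\frac{d+L}{\lambda^2\varepsilon^2}+\frac{L^4}{\lambda^{48}\varepsilon^8}\Big).
\]
Then $\norm{W^T_\perp}_F\le\varepsilon\sqrt m$ with probability at least $1-\delta$, where in the three cases of Proposition~\ref{prop:subspace} the subspace is, respectively,
\begin{enumerate}[noitemsep,leftmargin=15pt]
\item the teacher subspace $S$;
\item $S_k$ with $k=\min\{d,\lceil C\lambda^{-4}\varepsilon^{-2}\rceil\}$;
\item $S_k$ with $k=\min\{d,\lceil C\lambda^{-6}\varepsilon^{-3}\rceil\}$.
\end{enumerate}
\end{corollary}

In cases 2 and 3, the trained first layer is close to a matrix whose rank does not depend on $d$ or $m$, whatever the target. This does not follow from a bound on the norm. A Gaussian initialization has $\norm{W^0}\approx1$, and its distance to every matrix of rank $k\ll\min(m,d)$ is also about $1$. Moreover, $S_k$ depends only on the data law, so independently trained networks of different sizes approach the same subspace.

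\subsection{Compressibility}

The first layer can be replaced by its projection without harming any head that is later fitted on top of it. We also record that \eqref{eq:sgd} decreases the regularized risk, up to a small error.

\begin{proposition}\label{prop:compress}
Let Assumptions~\ref{as:data}--\ref{as:head} hold.
\begin{enumerate}[itemsep=1pt,leftmargin=15pt]
\item For all $b$ and all $F$ with $\norm F_{(1)}\le B$, we have $|R(W^T,b,F)-R(W^T_\parallel,b,F)|\lesssim\norm{W^T_\perp}$.
\item If the head is frozen and $t_0\ge12$, then
\[
\E\,\mathcal R_\lambda(\theta^T)+\sum_{t<T}\E\big[\eta_t\norm{J(\theta^t)+\lambda W^t}^2+\beta\norm{g(\theta^t)}^2\big]\le\mathcal R_\lambda(\theta^0)+C\Big(\frac d{\lambda^2t_0}+T\beta^2\Big).
\]
\end{enumerate}
\end{proposition}

For example, let $T\ge(d+L)/\lambda^2$, $t_0=12+\sqrt{(d+L)T}/\lambda$ and $\beta=T^{-3/5}$. Then the error in part 2 is $O(\lambda^{-1}\sqrt{d/T}+T^{-1/5})$, while \eqref{eq:general} gives \eqref{eq:main} with $T^{1/20}$ in place of $T^{1/8}$. So the low rank is not obtained at the expense of the training objective.

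\section{Conclusion}\label{sec:conclusion}

We proved that online SGD with trained biases and any positive weight decay brings the first layer close to a principal subspace of the data. The number of samples is linear in $d$ and independent of the width, and a principal subspace of bounded dimension exists for every bounded target on the inputs of Proposition~\ref{prop:subspace}(2,3). The result has the following limits.
\begin{itemize}[itemsep=0pt,leftmargin=15pt]
\item We need a bounded $C^4$ activation and a loss that is affine in the label. The ReLU case of \cite{MPGME} is not extended here, and their smooth case needs only two derivatives.
\item For fixed $\lambda$, the last term of \eqref{eq:main} exceeds the first once $T\gg d^{4/3}$. We do not claim that its exponents, or those in the rank bounds, are optimal.
\item The biases have their own step size. Our proof does not cover the choice $\beta=\eta_t$.
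\item Like \eqref{eq:old}, the theorem controls $W_\perp$. It does not assert that the target is learned, which can require far more samples \cite{BGJ,BS}.
\end{itemize}

\appendix

\section{Proofs of Section~\ref{sec:setup}}\label{app:setup}

Let $\mathcal L(o,y)=\ell(F(o),y)$. By the chain rule, its partial derivatives in $o$ of order $j\le4$ are $O(m^{-j})$, and the same holds for $\ell_0\circ F$ and $\ell_1\circ F$. Put $z=Wx+b$ and evaluate $\mathcal L$ at $o=\sigma(z)$. Then $q_i=m\,\partial_i\mathcal L\,\sigma'(z_i)$, and
\begin{equation}\label{eq:H}
H=\diag(h)+\frac Km,\qquad h_i=\E[m\,\partial_i\mathcal L\,\sigma''(z_i)],\qquad K_{ij}=\E[m^2\,\partial_i\partial_j\mathcal L\,\sigma'(z_i)\sigma'(z_j)].
\end{equation}
All of $R,q_i,g_i,h_i,K_{ij}$ are $O(1)$. Hence $\norm H_{p\to p}\lesssim1$ for $p=1,2,\infty$.

\subsection{Proof of Proposition~\ref{prop:subspace}}

\emph{Part 1.} Take $\Gamma$ to be the covariance of $Px$ and condition on $((I_d-P)x,y)$. Stein's lemma gives $\E[\varphi\,Px]=\Gamma\,\E[\nabla_x\varphi]$.

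\emph{Part 2.} We use standard facts about Hermite expansions \cite{Bogachev}. The derivative $\partial_vp^{[n]}$ lies in the Hermite subspace of degree $n-1$. Also $\E_\gamma|\nabla f|^2=\sum_nn\,\E_\gamma(f^{[n]})^2$ whenever $f$ is $C^1$ and $f,|\nabla f|\in L^2(\gamma)$. In particular $\tr M[p]=\operatorname{Var}_\gamma(p)$.

Let $f\in C^1$ satisfy $|f|\le1$ and $|\nabla f|\le1$. Then $\ip vxf-\partial_vf\in L^2(\gamma)$. Expanding $p$ and integrating each term by parts gives
\[
\E_\gamma\big[p\,(\ip vxf-\partial_vf)\big]=\sum_{n\ge1}\E_\gamma[\partial_vp^{[n]}f]=\sum_{n\ge1}\E_\gamma[\partial_vp^{[n]}f^{[n-1]}].
\]
By Cauchy--Schwarz, the square of this sum is at most
\[
v^\top M[p]v\cdot\sum_{n\ge1}n\,\E_\gamma(f^{[n-1]})^2=v^\top M[p]v\cdot\E_\gamma\big[f^2+|\nabla f|^2\big]\le2\,v^\top M[p]v .
\]
Apply this to $(p,f)=(\rho,\varphi_0)$ and to $(\rho\bar y,\varphi_1)$, and add. For all $v\in\R^d$ and $\varphi\in\mathcal T$ we obtain
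\begin{equation}\label{eq:steinM}
\big|\ip v{\E[\varphi x-\nabla_x\varphi]}\big|\le2\sqrt{v^\top Mv}.
\end{equation}
Taking $\Gamma=P$ and unit vectors $v\perp S_k$ shows that $\kappa(S_k)\le2\sqrt{\mu_{k+1}}$. Finally, $(k+1)\mu_{k+1}\le\tr M\le B^2+B^4$.

\emph{Part 3.} Let $M$ be the matrix of part 2 for the pair $(z,y)$ in the statement, and let $N=\Sigma^{1/2}M\Sigma^{1/2}$, so that $\tr N\lesssim1$. If $\varphi\in\mathcal T$, then $\varphi(\Sigma^{1/2}\cdot,\cdot)\in\mathcal T$. So \eqref{eq:steinM}, applied to the vector $\Sigma^{1/2}v$, gives
\[
\big|\ip v{\E[\varphi x]-\Sigma\,\E[\nabla_x\varphi]}\big|\le2\sqrt{v^\top Nv}.
\]
Round the eigenvalues of $\Sigma$ down to multiples of $1/n$ to get a matrix $\Sigma'$, with spectral projections $Q_0,\dots,Q_n$. The matrix $N'=\sum_jQ_jNQ_j$ commutes with $\Sigma'$ and has the same trace as $N$. Moreover $N\preceq(n+1)N'$, because $|\sum_jN^{1/2}Q_jv|^2\le(n+1)\sum_j|N^{1/2}Q_jv|^2$.

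In a common orthonormal eigenbasis of $N'$ and $\Sigma'$, let $S_k$ be the span of $k$ vectors with the largest eigenvalues of $N'$. Then $P$ commutes with $\Sigma'$, so $\Gamma=P\Sigma'$ satisfies $0\preceq\Gamma\preceq P$. Since $\norm{\Sigma-\Sigma'}_{2\to2}\le1/n$ and $|\nabla_x\varphi|\le1+B$, we get
\[
\kappa(S_k)\lesssim\sqrt{\frac{n+1}{k+1}}+\frac1n .
\]
Choose $n=\lceil(k+1)^{1/3}\rceil$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}

The function $q_i$ is affine in $y$ and depends on $x$ only through $Wx+b$. Hence $\nabla_xq_i=\sum_j(\partial q_i/\partial b_j)w_j$, and its expectation is the $i$th row of $HW$. The two coefficients of $q_i$ as a function of $y$ are bounded, and their derivatives in $b_j$ are $O(\mathbf 1_{j=i}+1/m)$. So $q_i/(C(1+|w_i|+\norm W))\in\mathcal T$. With the minimizing $\Gamma=P\Gamma P$ of Definition~\ref{def:kappa}, it follows row by row that
\[
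JP=HW_\perp\Gamma+\mathcal E,\qquad\norm{\mathcal E}\lesssim\kappa(S)(1+\norm W).
\]
Therefore
\[
\ip{W_\perp}J=\ip{W_\perp}{\Pi J}+\ip{W_\perp\Gamma^{1/2}}{(I_m-\Pi)HW_\perp\Gamma^{1/2}}+\ip{W_\perp}{(I_m-\Pi)\mathcal E}.
\]
The middle term is at least $-\frac\lambda2\norm{W_\perp}^2$, since $(I_m-\Pi)H\succeq-\frac\lambda2I_m$ and $\Gamma\preceq I_d$. The $i$th row of $\Pi J$ is $\E[(\Pi q)_ix]$, so $\norm{\Pi J}\lesssim\nu(\theta)$ by Lemma~\ref{lem:aux}(a). Cauchy--Schwarz on the first and last terms completes the proof. \qed

\section{Proofs of Section~\ref{sec:sgd}}\label{app:sgd}

We write $\E_t$ for the expectation given the first $t$ samples, and we set $n_t=t+t_0$. We use $\lambda\lesssim1$ freely. Proposition~\ref{prop:examples} is proved in Appendix~\ref{app:examples}.

\subsection{A recursion for the weights}

The first lemma is a perturbed form of the usual last-iterate argument for strongly convex SGD; compare \cite{HLPR,MPGME}.

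\begin{lemma}\label{lem:rec}
Let $P$ be a fixed orthogonal projection and $X_t=W^tP$. Suppose that $e_t\ge0$ is determined by the first $t$ samples and that $\ip{X_t}{J(\theta^t)}\ge-\frac\lambda2\norm{X_t}^2-e_t\norm{X_t}$ for all $t$. Then for each $N\ge1$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,
\[
\norm{X_N}^2\lesssim\frac{t_0^2}{n_N^2}+\frac1{\lambda^2n_N}\Big(d+\log\frac2{\delta'}+\sum_{t<N}e_t^2\Big).
\]
\end{lemma}

\begin{proof}
Let $u=\eta_t\lambda=6/n_t\le1/2$ and $Z_t=\ip{X_t}{J(\theta^t)-q^tx_t^\top}$. Expanding the square gives
\[
\norm{X_{t+1}}^2\le(1-u)^2\norm{X_t}^2-2\eta_t(1-u)\ip{X_t}{J(\theta^t)}+2\eta_t(1-u)Z_t+C\eta_t^2|x_t|^2 .
\]
By hypothesis, $-2\ip{X_t}{J(\theta^t)}\le\frac{3\lambda}2\norm{X_t}^2+\frac2\lambda e_t^2$. The total coefficient of $\norm{X_t}^2$ is then $(1-u)(1+u/2)\le1-3/n_t$. Multiply by $n_{t+1}^2$ and use $(n+1)^2(1-3/n)\le n^2-n$ to get
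\begin{equation}\label{eq:weighted}
n_{t+1}^2\norm{X_{t+1}}^2\le n_t^2\norm{X_t}^2-n_t\norm{X_t}^2+\frac C{\lambda^2}\big(n_te_t^2+|x_t|^2\big)+Z_t',
\end{equation}
where $Z_t'=2n_{t+1}^2\eta_t(1-u)Z_t$ is a martingale difference.

We have $|\ip{X_t}{q^tx_t^\top}|\lesssim\frac1m\sum_i|\ip{Pw_i^t}{x_t}|$. By the triangle inequality, $Z_t'$ has conditional sub-Gaussian norm $O(n_t\norm{X_t}/\lambda)$. Apply Lemma~\ref{lem:aux}(c) with $s=c\lambda^2/n_N$ for a small $c$. With probability at least $1-\delta'/2$,
\[
\sum_{t<N}Z_t'\le\sum_{t<N}n_t\norm{X_t}^2+\frac{Cn_N}{\lambda^2}\log\frac2{\delta'} .
\]
By Lemma~\ref{lem:aux}(b) and Markov's inequality, $\sum_{t<N}|x_t|^2\lesssim Nd+\log(2/\delta')$ with probability at least $1-\delta'/2$. Now sum \eqref{eq:weighted} over $t<N$, use $\norm{X_0}\le B$, and divide by $n_N^2$.
\end{proof}

\subsection{Regularity that does not depend on the width}

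Let $\Lambda_{ij}$ stand for any of $R$, $g_i$, $h_i$, $K_{ij}$, and put $\pi_l=\frac1m+\mathbf 1_{l=i}+\mathbf 1_{l=j}$. Then $\sum_l\pi_l=3$, and the average of $\pi_l$ over $(i,j)$ is $3/m$.

\begin{lemma}\label{lem:reg}
For a displacement $\Delta=(\Delta W,\Delta b)$, let $r_l=|\Delta w_l|+|\Delta b_l|$. At every $\theta$,
\begin{equation}\label{eq:reg}
D\Lambda_{ij}[\Delta]=\sum_l\pi_l\big(\ip{u_l}{\Delta w_l}+u_l'\,\Delta b_l\big),\qquad\big|D^2\Lambda_{ij}[\Delta,\Delta]\big|\lesssim\sum_l\pi_lr_l^2,
\end{equation}
where $u_l\in\R^d$ and $u_l'\in\R$ do not depend on $\Delta$ and satisfy $|u_l|,|u_l'|\lesssim1$. Replacing $F$ by $F'$ changes $\Lambda_{ij}$ by $O(\norm{F-F'}_{(2)})$.
\end{lemma}

\begin{proof}
By \eqref{eq:H}, $\Lambda_{ij}=\E f(z,y)$, where $f$ is a derivative of $\mathcal L$ of some order $n\le2$, multiplied by $m^n$ and by at most two derivatives of $\sigma$ at $z_i$ or $z_j$. The product rule gives
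\[
|\partial_{z_l}f|\lesssim\pi_l,\qquad|\partial_{z_l}\partial_{z_{l'}}f|\lesssim\pi_l\pi_{l'}+\pi_l\mathbf 1_{l=l'} .
\]
The first formula holds with $u_l=\E[x\,\partial_{z_l}f]/\pi_l$ and $u_l'=\E[\partial_{z_l}f]/\pi_l$, and $|u_l|\lesssim1$ by Lemma~\ref{lem:aux}(a). For the second, let $\dot z_l=\ip{\Delta w_l}x+\Delta b_l$. By Cauchy--Schwarz, $|D_z^2f[\dot z,\dot z]|\lesssim\sum_l\pi_l\dot z_l^2$, and $\E\dot z_l^2\lesssim r_l^2$. Finally, $f$ is a Lipschitz function of the bounded quantities $F$, $m\partial_iF$, $m\partial_jF$ and $m^2\partial_i\partial_jF$.
\end{proof}

With primes denoting values at $\theta'$, define
\[
\dist(\theta,\theta')=|R-R'|+\norm{g-g'}_1+\norm{h-h'}_1+\frac1{m^2}\sum_{i,j}|K_{ij}-K_{ij}'| .
\]
Note that $\norm{H-H'}_{\infty\to1}\le\dist(\theta,\theta')$. The next lemma shows that the steps in $W$ and $F$ are short in this distance.

\begin{lemma}\label{lem:slow}
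Let $\tilde\theta^t=(W^t,b^{t+1},F_t)$ and $\omega_t=\beta^2+\eta_t+\eta_t^2d$. If $\lambda\norm{W^t}\lesssim1$, then
\[
\dist(\theta^t,\theta^{t+1})\lesssim\beta+\eta_t(1+|x_t|),\qquad\E_t\,\dist(\tilde\theta^t,\theta^{t+1})\lesssim\omega_t .
\]
\end{lemma}

\begin{proof}
The change of head contributes $O(\eta_t)$ to both distances, so we may keep $F=F_t$. The step has $\Delta w_l=-\eta_t(\lambda w_l^t+q_l^tx_t)$ and $|\Delta b_l|\lesssim\beta$. Hence $\norm r\lesssim\beta+\eta_t(1+|x_t|)$. Integrating the first formula of \eqref{eq:reg} along the step and averaging over $(i,j)$ proves the first claim.

For the second, expand both $\Lambda_{ij}(W^{t+1},b^{t+1},F_t)$ and $\Lambda_{ij}(\tilde\theta^t)$ around $\theta^t$. The terms linear in $\Delta b$ cancel, so the difference is at most
\[
\sum_l\pi_l|\ip{u_l}{\Delta w_l}|+C\sum_l\pi_lr_l^2
\]
in absolute value. The vectors $u_l$ are evaluated at $\theta^t$, so they are independent of $x_t$. Thus $\E_t|\ip{u_l}{\Delta w_l}|\lesssim\eta_t(\lambda|w_l^t|+1)$. Averaging over $(i,j)$ gives the bound $C\eta_t(1+\lambda\norm{W^t})+C\,\E_t\norm r^2\lesssim\omega_t$.
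\end{proof}

\subsection{Functions of the Hessian}

For $\phi\in C_c^\infty(\R)$, write $\phi(u)=\int\hat\phi(\tau)e^{\iu\tau u}d\tau$ and $[\phi]_j=\int|\hat\phi(\tau)|(1+|\tau|)^jd\tau$. We denote by $D\phi(H)[A]$ the derivative of the matrix function $H\mapsto\phi(H)$ in the direction $A$.

\begin{lemma}\label{lem:calc}
Let $H=H(\theta)$ and $H'=H(\theta')$, and let $A$ be symmetric. Then:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\norm{\phi(H)}_{p\to p}\lesssim[\phi]_1$ for $p=1,2,\infty$;
\item $\norm{\phi(H)-\phi(H')}_{\infty\to1}\lesssim[\phi]_3\norm{H-H'}_{\infty\to1}$;
\item $\norm{D\phi(H)[A]}_{2\to1}\lesssim[\phi]_2\norm A_{2\to1}$;
\item $\norm{D\phi(H)[A]}_{2\to2}\le[\phi]_1\norm A_{2\to2}$ and $\norm{D^2\phi(H)[A,A]}_{2\to2}\le[\phi]_2\norm A_{2\to2}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For symmetric $G$, Duhamel's formula reads
\begin{equation}\label{eq:duhamel}
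e^{\iu\tau G}-e^{\iu\tau H}=\iu\int_0^\tau e^{\iu(\tau-u)G}(G-H)e^{\iu uH}du .
\end{equation}
Take $G=\diag(h)$. Then $e^{\iu\tau G}$ preserves $\norm\cdot_\infty$, the matrix $e^{\iu uH}$ preserves $\norm\cdot_2$, and $\norm{G-H}_{2\to\infty}=\norm{K/m}_{2\to\infty}\lesssim1$. Since $\norm\cdot_2\le\norm\cdot_\infty$, we get
\[
\norm{e^{\iu\tau H}}_{\infty\to\infty}\lesssim1+|\tau| .
\]
The same bound holds for the $1\to1$ norm, because $e^{\iu\tau H}$ equals its transpose. Integrating against $\hat\phi$ gives (a).

With $G=H'$, formula \eqref{eq:duhamel} now bounds the $\infty\to1$ norm of the difference by $C(1+|\tau|)^3\norm{H-H'}_{\infty\to1}$, which gives (b). The derivative of $e^{\iu\tau H}$ in the direction $A$ is $\iu\int_0^\tau e^{\iu(\tau-u)H}Ae^{\iu uH}du$. Its $2\to1$ norm is at most $C(1+|\tau|)^2\norm A_{2\to1}$, and its $2\to2$ norm is at most $|\tau|\norm A_{2\to2}$. Differentiating once more gives a matrix of $2\to2$ norm at most $\tau^2\norm A_{2\to2}^2$. This proves (c) and (d).
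\end{proof}

\subsection{The potential}

Fix a constant $C_H\ge B$ with $\norm H_{2\to2}\le C_H$ for all $\theta$. Choose a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-C_H,-\lambda/2]$, is supported in $[-C_H-1,-\lambda/4]$, and has $|\chi^{(j)}|\lesssim\lambda^{-j}$ for $j\le4$. For $s\ge0$ let $\chi_s(u)=e^{su}\chi(u)$. Then
\[
|\chi_s^{(j)}|\lesssim(s+\lambda^{-1})^je^{-\lambda s/4}\lesssim\lambda^{-j}e^{-\lambda s/8}.
\]
By Cauchy--Schwarz and Plancherel, $[\phi]_j\lesssim\norm\phi_{L^2}+\norm{\phi^{(j+1)}}_{L^2}$. Hence
\begin{equation}\label{eq:chi}
[\chi_s]_j\lesssim\lambda^{-j-1}e^{-\lambda s/8}\qquad(j\le3).
\end{equation}
Let $\varrho=\sqrt\beta/\lambda^2$ and $\psi(u)=\sqrt{u^2+\varrho^2}-\varrho$. We have $0\le\psi(u)\le|u|$, $|\psi'|\le1$, and $0<\psi''(u)=\varrho^2(u^2+\varrho^2)^{-3/2}\le1/\varrho$. Define
\[
\Psi(\theta)=\int_0^\infty\min(s,1)\,\frac1m\sum_{i=1}^m\psi(v_{s,i})\,ds,\qquad v_s=\chi_s(H)\,g .
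\]
The vector $v_s$ is the unstable part of $g$, moved backward for time $s$ along the linearized flow $\dot g=-Hg$. As in the classical construction of Lyapunov functions, the integral over $s$ makes $\Psi$ increase along that flow.

\begin{lemma}\label{lem:potential}
We have $0\le\Psi\lesssim\lambda^{-1}$ and $|\Psi(\theta)-\Psi(\theta')|\lesssim\lambda^{-5}\dist(\theta,\theta')$. For $\beta\in(0,1]$ and $q$ evaluated at $\theta$ and a fresh sample,
\begin{equation}\label{eq:gain}
\E\,\Psi(W,b-\beta q,F)-\Psi(\theta)\ge c\lambda^4\beta^{3/2}\nu(\theta)^2-C\lambda^{-4}\big(\beta^2+\beta\norm g^2\big).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\norm{v_s}_1\le\norm{v_s}\lesssim e^{-\lambda s/4}$. By Lemma~\ref{lem:calc}(a,b) and $\norm g_\infty\lesssim1$, we have $\norm{v_s(\theta)-v_s(\theta')}_1\lesssim[\chi_s]_3\dist(\theta,\theta')$. Integrating with \eqref{eq:chi} gives the second claim. We prove \eqref{eq:gain} in three steps.

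\emph{Step 1: expansion of $v_s$.} Fix the sample and move the biases along $b-u\beta q$ for $u\in[0,1]$. Dots denote derivatives in $u$. Each bias moves by $O(\beta)$. By \eqref{eq:reg}, the entries of $g,h,K$ therefore have first derivatives $O(\beta)$ and second derivatives $O(\beta^2)$. So $\norm{\dot H}_{2\to2}\lesssim\beta$ and $\norm{\ddot H}_{2\to2}\lesssim\beta^2$. By Lemma~\ref{lem:calc}(a,d),
\[
\ddot v_s=\chi_s(H)\ddot g+2D\chi_s(H)[\dot H]\dot g+D\chi_s(H)[\ddot H]g+D^2\chi_s(H)[\dot H,\dot H]g
\]
has norm $O([\chi_s]_2\beta^2)$. At $u=0$ we have $\dot g=-\beta Hq$. From now on $H$, $g$ and $v_s$ are evaluated at $\theta$. The value of $v_s$ after the step is
\[
v_s^+=v_s-\beta\xi_s+U_s+V_s,\qquad\xi_s=\chi_s(H)Hq,\qquad U_s=D\chi_s(H)\big[D_bH[-\beta q]\big]g,
\]
where $\norm{V_s}\lesssim[\chi_s]_2\beta^2$, $\norm{\xi_s}\lesssim1$ and $\norm{U_s}\lesssim[\chi_s]_1\beta\norm g$.

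The vector $U_s$ is linear in $q$, so $\E U_s=D\chi_s(H)[A]g$ with $A=D_bH[-\beta g]$. By \eqref{eq:reg}, $A=\diag(h^*)+K^*/m$, where
\[
|h_i^*|\lesssim\beta(|g_i|+\norm g),\qquad|K_{ij}^*|\lesssim\beta(|g_i|+|g_j|+\norm g).
\]
Cauchy--Schwarz gives $\norm A_{2\to1}\lesssim\beta\norm g$. By Lemma~\ref{lem:calc}(c),
\begin{equation}\label{eq:meanU}
\norm{\E U_s}_1\lesssim[\chi_s]_2\,\beta\norm g^2 .
\end{equation}

\emph{Step 2: removal of $U_s$ and $V_s$.} In each coordinate, convexity of $\psi$ and the bounds on $\psi'$ and $\psi''$ give
\[
\psi(v^+)\ge\psi(v-\beta\xi)+\psi'(v-\beta\xi)U-|V|\ge\psi(v-\beta\xi)+\psi'(v)U-\frac\beta\varrho|\xi||U|-|V| .
\]
Average over the coordinates and take expectations. Since $v_s$ does not depend on the sample, the term $\psi'(v)U$ is controlled by \eqref{eq:meanU}. Since $\varrho\gtrsim\sqrt\beta$, the next term is $O([\chi_s]_1\beta^{3/2}\norm g)$, and $\beta^{3/2}\norm g\le\beta^2+\beta\norm g^2$. By \eqref{eq:chi}, the integral over $s$ of all these errors is $O(\lambda^{-4}(\beta^2+\beta\norm g^2))$. It remains to bound from below
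\[
\mathcal I=\int_0^\infty\min(s,1)\,\frac1m\sum_i\E\big[\psi(v_{s,i}-\beta\xi_{s,i})-\psi(v_{s,i})\big]ds .
\]

\emph{Step 3: the gain.} Write the bracket as $-\beta\psi'(v_{s,i})\xi_{s,i}+Y_{s,i}$, where $Y_{s,i}\ge0$ by convexity. Since $\E\xi_s=\chi_s(H)Hg=\partial_sv_s$, the first part has expectation $-\beta\,\partial_s\psi(v_{s,i})$. Integrate it by parts in $s$. The boundary terms vanish, because the weight is zero at $s=0$ and $v_s\to0$ as $s\to\infty$. Dropping $Y_{s,i}$ for $s>1$, we obtain
\[
\mathcal I\ge\int_0^1\frac1m\sum_i\E\big[\beta\psi(v_{s,i})+sY_{s,i}\big]ds .
\]
By Lemma~\ref{lem:calc}(a) and \eqref{eq:chi}, $\norm{\xi_s}_\infty\lesssim\lambda^{-2}$. Hence $\beta\xi_{s,i}^2\lesssim\varrho^2$ and $\beta|\xi_{s,i}|\lesssim\varrho$. There are two cases.
\begin{itemize}[itemsep=1pt]
\item If $|v_{s,i}|>\varrho$, then $\beta\psi(v_{s,i})\ge(\sqrt2-1)\beta\varrho\gtrsim\beta^2\xi_{s,i}^2/\varrho$.
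\item If $|v_{s,i}|\le\varrho$, then $\psi''\gtrsim1/\varrho$ between $v_{s,i}$ and $v_{s,i}-\beta\xi_{s,i}$, and so $Y_{s,i}\gtrsim\beta^2\xi_{s,i}^2/\varrho$.
\end{itemize}
Thus $\mathcal I\gtrsim(\beta^2/\varrho)\int_0^1s\,\E\norm{\xi_s}^2ds$. For $s\le1$ and $u\in[-C_H,-\lambda/2]$ we have $|u\chi_s(u)|\ge e^{-C_H}\lambda/2$, so $\norm{\xi_s}\gtrsim\lambda\norm{\Pi q}$. As $\beta^2/\varrho=\lambda^2\beta^{3/2}$, we conclude that $\mathcal I\gtrsim\lambda^4\beta^{3/2}\nu(\theta)^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}

By Lemma~\ref{lem:aux}(a), $\norm{J(\theta)}\lesssim1$. Apply Lemma~\ref{lem:rec} with $P=I_d$, $e_t=\norm{J(\theta^t)}$ and $\delta'=\delta/(3T)$, for each $N\le T$. With probability at least $1-\delta/3$,
\[
\norm{W^N}^2\lesssim1+\frac{d+L+N}{\lambda^2(N+t_0)}\lesssim\frac1{\lambda^2}\qquad\text{for all }N\le T .
\]
Write this bound as $\lambda\norm{W^N}\le C_0$. Let $T_*$ be the minimum of $T$ and the first time $t$ with $\lambda\norm{W^t}>C_0$.

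Consider $\Phi=\lambda^5\Psi-C_1R$ for a constant $C_1$ to be chosen. By \eqref{eq:reg},
\[
\E_tR(\tilde\theta^t)\le R(\theta^t)-\beta\norm{g(\theta^t)}^2+C\beta^2 .
\]
If $C_1$ is large enough, this decrease cancels the term $\beta\norm g^2$ in \eqref{eq:gain}. Therefore
\[
\E_t\Phi(\tilde\theta^t)-\Phi(\theta^t)\ge c\lambda^9\beta^{3/2}\nu(\theta^t)^2-C\beta^2 .
\]
By Lemma~\ref{lem:potential}, $|\Phi|\lesssim1$ and $|\Phi(\theta)-\Phi(\theta')|\lesssim\dist(\theta,\theta')$. Put $\Delta_t=\Phi(\theta^{t+1})-\Phi(\theta^t)$. For $t<T_*$, Lemma~\ref{lem:slow} gives
\[
\E_t\Delta_t\ge c\lambda^9\beta^{3/2}\nu(\theta^t)^2-C\omega_t,\qquad|\Delta_t|\lesssim\beta+\eta_t(1+|x_t|).
\]
By Lemma~\ref{lem:aux}(b), the martingale differences $\mathbf 1_{t<T_*}(\E_t\Delta_t-\Delta_t)$ have conditional sub-Gaussian norm $O(\beta+\eta_t\sqrt d)=O(\sqrt{\omega_t})$. By Lemma~\ref{lem:aux}(c) with $s=1$, their sum is at most $C\sum_{t<T}\omega_t+L$ with probability at least $1-\delta/3$. The sum $\sum_{t<T_*}\Delta_t$ telescopes and is $O(1)$. Hence
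\[
\lambda^9\beta^{3/2}\sum_{t<T_*}\nu(\theta^t)^2\lesssim L+\sum_{t<T}\omega_t\lesssim L+T\beta^2+\frac{1+\log T}\lambda+\frac d{\lambda^2t_0}\lesssim T\beta^2+\frac L\lambda .
\]
On the event of the first paragraph, $T_*=T$. Dividing by $\lambda^9\beta^{3/2}T$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $P$ be the projection onto $S^\perp$. By Lemma~\ref{lem:drift}, the hypothesis of Lemma~\ref{lem:rec} holds with
\[
e_t=C\big(\nu(\theta^t)+\kappa(S)(1+\norm{W^t})\big).
\]
Apply that lemma with $N=T$ and $\delta'=\delta/3$, and intersect with the event of Proposition~\ref{prop:noise}. With probability at least $1-\delta$,
\[
\norm{W_\perp^T}^2\lesssim\frac{t_0^2}{(T+t_0)^2}+\frac{d+L}{\lambda^2T}+\frac{\kappa(S)^2}{\lambda^4}+\frac1{\lambda^{12}}\Big(\beta^{1/2}+\frac L{T\beta^{3/2}}\Big).
\]
This is \eqref{eq:general}. For the default step sizes we have $t_0/(T+t_0)\le\sqrt{t_0/T}\lesssim\lambda^{-1}\sqrt{(d+L)/T}$, and the last bracket equals $(1+L)T^{-1/4}$. This gives \eqref{eq:main}.

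If $H(\theta^t)\succeq-\frac\lambda2I_m$ for all $t$, then $\nu(\theta^t)=0$. In that case only the bound on $\norm{W^t}$ in Proposition~\ref{prop:noise} is needed, and its proof does not involve $\beta$. \qed

\section{Proofs of Section~\ref{sec:apps}}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
For a large enough $C$, the condition on $T$ makes the contributions of the first and last terms of \eqref{eq:main} at most $\varepsilon/3$ each. By Proposition~\ref{prop:subspace}, the stated choice of subspace does the same for the middle term. If $k=d$, then $W_\perp^T=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
For part 1, the outputs of the two networks lie in $[-B,B]$ and differ by at most $\frac Cm\sum_i|\ip{Pw_i^T}x|$. This has expectation $O(\norm{W_\perp^T})$ over $x$, and $\ell(\cdot,y)$ is Lipschitz on $[-B,B]$.

For part 2, note that $\lambda W^{t+1}$ is a convex combination of $\lambda W^t$ and $-q^tx_t^\top$. So $\E\norm{\lambda W^t}^2\lesssim d$ by induction, and $\E\norm{W^{t+1}-W^t}^2\lesssim\eta_t^2d$. Averaging \eqref{eq:reg} over $(i,j)$ gives $|D^2\mathcal R_\lambda[\Delta,\Delta]|\lesssim\norm{\Delta W}^2+\norm{\Delta b}^2$. By Taylor's theorem,
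\[
\E\,\mathcal R_\lambda(\theta^{t+1})\le\E\big[\mathcal R_\lambda(\theta^t)-\eta_t\norm{J(\theta^t)+\lambda W^t}^2-\beta\norm{g(\theta^t)}^2\big]+C(\eta_t^2d+\beta^2).
\]
Sum over $t<T$ and use $\sum_t\eta_t^2\lesssim1/(\lambda^2t_0)$.
\end{proof}

\section{The Examples of Proposition~\ref{prop:examples}}\label{app:examples}

In both examples $x\sim\gamma$, $b^0=0$, and the head is $F(o)=\frac1m\sum_io_i$. The label is independent of $x$, so $\kappa(\{0\})=0$. We follow a single neuron $(w,b)$, with pre-activation $z=\ip wx+b$ and stochastic bias gradient $q$.

\textbf{The first term is sharp.} Let $\sigma=\sin$, $\ell(s,y)=-ys$ and $W^0=0$, and let $y$ be uniform on $\{\pm1\}$. Then $q=-y\cos z$, so $g=0$ and $J=0$. The bias is a martingale with $\E(b^t)^2\le t\beta^2\le1$. Hence $|b^t|\le3/2$ with probability at least $5/9$. Moreover,
\[
\E_x\cos^2z=\tfrac12\big(1+e^{-2|w|^2}\cos2b\big)\ge\min\{\tfrac12,\cos^2b\}.
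\]
Since $3/2<\pi/2$, it follows that $\E(q^t)^2\gtrsim1$. The coordinates of $x$ orthogonal to $w$ are independent of $z$, so $\E[(q^t)^2|x_t|^2]\gtrsim d-1$. Therefore
\[
\E|w^{t+1}|^2\ge(1-6/n_t)^2\,\E|w^t|^2+c\,\eta_t^2d .
\]
For $(T-1)/2\le t<T$ we have $\eta_t\ge3/(\lambda T)$ and $\prod_{t<j<T}(1-6/n_j)^2\ge e^{-24}$. There are at least $T/2$ such $t$, and so $\E|w^T|^2\gtrsim d/(\lambda^2T)$.

\textbf{Frozen biases fail.} Let $\sigma=-\cos$ and $y=2$, use the squared loss, and start from $|w_i^0|=1$ for all $i$. Then $q=(\hat y-2)\sin z$, with $\hat y-2\in[-3,-1]$ and $z\sim\mathcal N(0,|w|^2)$. The negative part of $z\sin z$ vanishes for $|z|\le\pi$, so it is at most $z^4/\pi^3$. For $|w|\le1/2$,
\[
\ip w{\E[qx]}=\E[(\hat y-2)z\sin z]\le-\E[z\sin z]+\frac{2\,\E z^4}{\pi^3}=-|w|^2e^{-|w|^2/2}+\frac{6|w|^4}{\pi^3}\le-\frac{|w|^2}2 .
\]
Let $V(w)=(\frac14-|w|^2)_+^2$. Its gradient $-4(\frac14-|w|^2)_+w$ is Lipschitz. For $\lambda\le1/2$, the display gives $\E_t\ip{\nabla V(w^t)}{w^{t+1}-w^t}\le0$. As in the proof of Proposition~\ref{prop:compress}, $\E|w^{t+1}-w^t|^2\lesssim\eta_t^2d$. Since $V(w^0)=0$, we get $\E V(w^T)\lesssim d/(\lambda^2t_0)$.

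If $t_0\ge Cd/\lambda^2$ with $C$ large, then $\mathbb P(|w_i^T|<1/4)\le1/4$ for each $i$. By Markov's inequality, with probability at least $1/2$, at least half of the neurons have $|w_i^T|\ge1/4$. On that event $\norm{W^T}\ge1/(4\sqrt2)>1/6$. \qed

\section{Auxiliary Lemma}

The sub-Gaussian norm of a random variable $Z$ is $\inf\{a>0:\E e^{Z^2/a^2}\le2\}$. It is a norm, and centering increases it by at most an absolute factor. If $\E Z=0$ and the norm is at most $a$, then $\E e^{sZ}\le e^{C_*s^2a^2}$ for all $s\in\R$, where $C_*$ is absolute \cite[Sections 2.5 and 2.6]{Vershynin}.

\begin{lemma}\label{lem:aux}
Let Assumption~\ref{as:data} hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For every square-integrable real random variable $Z$, we have $|\E[Zx]|\lesssim(\E Z^2)^{1/2}$.
\item We have $\E\exp(|x|^2/(4B))\le2\cdot5^d$, and $|x|$ has sub-Gaussian norm $O(\sqrt d)$.
\item Let $Z_t$ be martingale differences whose conditional sub-Gaussian norms are at most $a_t$, where $a_t$ is determined by the first $t$ samples. For fixed $s>0$ and $N$, with probability at least $1-\delta'$,
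\[
\sum_{t<N}Z_t\le C_*s\sum_{t<N}a_t^2+\frac{\log(1/\delta')}s .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a unit vector $v$, Cauchy--Schwarz gives $\E[Z\ip vx]\le(\E Z^2)^{1/2}(\E\ip vx^2)^{1/2}$, and $\E\ip vx^2\le B$.

(b) The unit sphere has a $\frac12$-net with at most $5^d$ points \cite[Section 4.2]{Vershynin}, and $|x|$ is at most twice the maximum of $\ip vx$ over the net. Bounding the maximum of the exponentials by their sum gives the first claim. The second follows by Jensen's inequality.

(c) The process $\exp(s\sum_{t<n}Z_t-C_*s^2\sum_{t<n}a_t^2)$ is a supermartingale that starts at $1$. Apply Markov's inequality at $n=N$.
\end{proof}

\end{document}
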